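# ONE INNER PRODUCT IS ENOUGH: A SHORT PROOF OF THE LoRA LADDER

Claude

*Autonomous unpublished manuscript*

## Abstract

A LoRA adapter can be refactored by any invertible matrix without changing the network, but many quantities computed from its weights survive only some of these refactorings. The LoRA ladder of Anonymous (2026) identifies the surviving groups for four classes of targets: $\mathrm{GL}_r$, $\mathrm{O}(r)$, the signed permutations, and the trivial group. We give a one-page proof of the full theorem. Both middle levels are forced by a single model, the inner product of the first columns of the two factors. This model constrains a matrix and its inverse transpose at once, so we need neither a construction of attainable gradients, nor the classification of $\ell_q$ isometries, nor norm duality. The same proof drops the restriction on the rank, needs only one noise level, and covers $0<q<1$.

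## 1 Introduction

In weight-space learning, a predictor reads the parameters of a network and outputs one of its properties. For low-rank adapters (Hu et al., 2021), the parameters are two matrices $A,B\in\mathbb{R}^{r\times p}$, and the network sees only $\mathbf{W}_0+A^\top B$. It is therefore unchanged by

$$C\cdot(A,B)=(CA,\ C^{-\top}B),\qquad C\in\mathrm{GL}_r. \tag{1}$$

A predictor may ignore such a transformation only if its target does. The main theorem of Anonymous (2026, Theorem 4.3) determines when this happens, and the answers form the ladder $\mathrm{GL}_r\supsetneq\mathrm{O}(r)\supsetneq\mathrm{SP}_r\supsetneq\{I_r\}$.

The work lies in showing that the two middle groups are no larger than claimed. The original proof fixes full-rank factors and varies the model. From a basis of $\ker A$ and a pseudoinverse of $B$, it builds one model for each vector in $\mathbb{R}^r$, and deduces that $C^{-\top}$ preserves the $\ell_q$ norm. It then classifies such matrices by polarization, extreme points, duality, or Taylor expansion, depending on $q$. The Hessian trace and Gaussian robustness each need a further reduction.

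**Approach.** We fix the model and vary the factors. Let $a$ and $b$ be the first columns of $A$ and $B$. The model $\langle a,b\rangle$ has gradient $(b,a)$, so there is nothing to construct. Its symmetry in $a$ and $b$ shows that *both* $C$ and $C^{-\top}$ preserve the norm. With both in hand, expanding one square gives $C=C^{-\top}$, for every $q$ at once.

Our contributions are as follows:

- **A short proof of the ladder (Section 3).** One model and one elementary lemma settle both middle levels. The argument relies on no result from the original paper.
- **Fixed models and fixed step sizes (Section 4).** The same lemma gives the exact group of the gradient targets for each nondegenerate model, and of one-step optimizer targets at each learning rate.

For completeness, Section 5 treats the other headline result of Anonymous (2026), the exact cost of quotienting, by a known variance decomposition.

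## 2 LoRA Models and Their Targets

Let $r,p\ge1$, fix $\mathbf{W}_0\in\mathbb{R}^{p\times p}$, and write $\mathbf{w}=(A,B)\in\mathbb{R}^{r\times p}\times\mathbb{R}^{r\times p}$. A *model* is a function $f(x;\mathbf{w})=\phi(x,\mathbf{W}_0+A^\top B)$, and a *loss* is a function $L(\mathbf{w})=\ell(\mathbf{W}_0+A^\top B)$, with $\phi$ and $\ell$ smooth and real-valued. Derivatives are taken in $\mathbf{w}$. The symbol $\|\cdot\|_q$ denotes the entrywise $\ell_q$ norm, which is a quasi-norm if $q<1$. We write $\mathrm{SP}_r$ for the group of signed permutation matrices.

**Definition 2.1** (Anonymous, 2026)**.** The *task-symmetry group* of a target $T$ is

$$G_T=\{C\in\mathrm{GL}_r:\ T(C\cdot\mathbf{w})=T(\mathbf{w})\text{ for all }\mathbf{w}\}.$$

If $T$ depends on a model and a data distribution $\mu$, or on a loss, its *universal* group is the intersection of the groups $G_T$ over all choices for which $T$ is defined.

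## 3 One Model Forces the Ladder

**Theorem 3.1** (The LoRA ladder)**.** *Under the action (1), the following hold.*

1. *Every target that depends on $\mathbf{w}$ only through $f(\cdot;\mathbf{w})$ has group $\mathrm{GL}_r$.*
2. *The sensitivity $\int\|\nabla f\|_2^2\,\mathrm{d}\mu$ and the Hessian trace $\operatorname{Tr}\nabla^2L$ each have universal group $\mathrm{O}(r)$. For every fixed $\sigma>0$, so does the Gaussian robustness*
$$T_\sigma(\mathbf{w})=\mathbb{E}_{\epsilon\sim\mathcal{N}(0,\sigma^2I)}L(\mathbf{w}+\epsilon)-L(\mathbf{w}).$$
3. *For $q\in(0,\infty]\setminus\{2\}$, the target $\int\|\nabla f\|_q\,\mathrm{d}\mu$ has universal group $\mathrm{SP}_r$.*
4. *If $\operatorname{rank}A_0=r$, the target $\|A-A_0\|_F^2+\|B-B_0\|_F^2$ has group $\{I_r\}$.*

*These four nested groups are distinct when $r\ge2$.*

The original statement assumes $r<p$ and $q\ge1$, and asks for invariance of $T_\sigma$ throughout an interval of noise levels. It follows from Theorem 3.1 by intersecting over that interval.

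The proof (Appendix B) evaluates the targets of Items 2 and 3 on one model and its squared loss,

$$f_\star=(A^\top B)_{11}=\langle a,b\rangle,\qquad L_\star=\tfrac12f_\star^2. \tag{2}$$

Each target turns out to be a strictly increasing function of $\|(a,b)\|_q$, with $q=2$ in Item 2. The next lemma then finishes the argument.

**Lemma 3.2** (Two-sided isometries)**.** *Let $q\in(0,\infty]$ and $C\in\mathrm{GL}_r$. If $\|Cz\|_q=\|z\|_q=\|C^{-\top}z\|_q$ for all $z\in\mathbb{R}^r$, then $C\in\mathrm{O}(r)$. If also $q\ne2$, then $C\in\mathrm{SP}_r$.*

Two remarks clarify the argument. First, the lemma is easy because it has two hypotheses, and the two LoRA factors supply one each. Second, nothing depends on allowing rank-deficient factors. The targets computed from (2) are continuous, so invariance on the dense set of full-rank pairs already gives invariance everywhere. Table 1 compares the two proofs.

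*Table 1: How each proof shows that the groups are no larger than claimed.*

| Step | Anonymous (2026) | This paper |
|---|---|---|
| Test models | a family built from $\ker A$ and $B^+$ | $\langle a,b\rangle$ |
| Target at $C\cdot\mathbf{w}$ | contragredient rule for gradients | substitution |
| Identifying $C$ | classification of $\ell_q$ isometries | expand a square, compare two powers |
| Hessian trace | an interpolating loss for each model | closed form |
| Gaussian robustness | matching coefficients in $\sigma$ | closed form |
| Distance from initialization | matching coefficients along rays | evaluation at one point |

## 4 Fixed Models and Fixed Step Sizes

A universal group is an intersection, so an individual model might have more symmetry. For gradient targets, this can happen only if the model is stationary at the pretrained weights.

**Proposition 4.1** (Individual models)**.** *Fix $f$, $\mu$, $q\in(0,\infty]$ and $s>0$, and suppose that $T=\int\|\nabla f\|_q^s\,\mathrm{d}\mu$ is finite everywhere. If $\Gamma_x=\partial_{\mathbf{W}}\phi(x,\mathbf{W}_0)$ is nonzero on a set of positive $\mu$-measure, then $G_T=\mathrm{O}(r)$ for $q=2$, and $G_T=\mathrm{SP}_r$ otherwise.*

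The model (2) also shortens Theorem 5.2 of Anonymous (2026). That result assumes invariance for all small learning rates and is proved by letting the rate tend to zero. One learning rate is enough.

**Proposition 4.2** (One-step targets)**.** *For every fixed $\eta>0$, the universal group of $L(\mathbf{w}-\eta\nabla L(\mathbf{w}))$ is $\mathrm{O}(r)$, and that of $L(\mathbf{w}-\eta\operatorname{sign}\nabla L(\mathbf{w}))$ is $\mathrm{SP}_r$. Here $\operatorname{sign}0=0$.*

Both propositions are proved in Appendix C.

## 5 The Cost of Too Much Invariance

Let a compact group $H$, with Haar probability $\nu$, act measurably on a weight space. In this section $\mu$ is an $H$-invariant probability measure on that space, and $T\in L^2(\mu)$ has positive variance. Put

$$B_H(T)=\mathbb{E}_{\mathbf{w}\sim\mu}\operatorname{Var}_{h\sim\nu}T(h\mathbf{w}),\qquad \rho_H(T)=B_H(T)/\operatorname{Var}_\mu T.$$

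**Theorem 5.1** (Anonymous, 2026, Theorem 3.3)**.**

1. *The least mean squared error of an $H$-invariant predictor is $B_H(T)$, and the orbit average $\bar T(\mathbf{w})=\mathbb{E}_hT(h\mathbf{w})$ attains it.*
2. *Every compact subgroup $H'\le H$ satisfies $B_{H'}(T)\le B_H(T)$.*
3. *$B_H(T)=0$ exactly when $T(h\mathbf{w})=T(\mathbf{w})$ for almost every $(h,\mathbf{w})$. If $T$ and the action are continuous and $\mu$ has full support, "almost every" may be replaced by "every".*
4. *We have $\rho_H(T)\in[0,1]$, and no $H$-invariant predictor has $R^2$ above $1-\rho_H(T)$.*

All four items follow from one bias–variance identity (Appendix D). The idea is that of Chen et al. (2019, Lemma 1), and we claim no novelty for it.

## 6 Related Work

**Symmetries of LoRA.** The ladder is due to Anonymous (2026), and we know of no other earlier proof. We keep that paper's idea of testing on rank-one gradients and its chain-rule argument for the easy inclusions. For Item 4 we evaluate at the reference point, as it does in its Proposition 6.1. Li et al. (2026) obtain $\mathrm{O}(r)$ and $\mathrm{SP}_r$ as the equivariance groups of the SGD and Adam updates, and Singh (2026) studies which optimizers commute with orthogonal changes of basis. Those results concern update maps, whereas the ladder concerns scalar targets.

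**Isometries of $\ell_q$.** Their classification goes back to Banach and to Lamperti (1958), and Li & So (1994) give a short finite-dimensional proof. The shortest argument we know is written out by Daniele et al. (2019, Section S.1.4). It uses duality to make the transpose an isometry for the conjugate exponent, and then compares two power sums of the entries. Substituting it into the original proof improves the third row of Table 1, but leaves the other rows unchanged and still requires $\ell_q$ duality. Lemma 3.2 borrows the comparison of two powers. It avoids duality because the model supplies the transpose directly.

**Bounded matrix groups.** Proving orthogonality first is a classical strategy, since every bounded matrix group is conjugate to a group of orthogonal matrices (Auerbach's theorem; see Deutsch & Schneider, 1974). The first half of Lemma 3.2 is an instance of the standard fact that a bounded group closed under transposition is already orthogonal. That fact is usually proved by diagonalizing $C^\top C$. Here it is enough that a coordinate of a vector never exceeds its norm.

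## 7 Conclusion

A single entry of the adapter $A^\top B$ already exhibits both middle levels of the LoRA ladder. Its gradient norms, and the Hessian trace and noise response of its square, all measure the size of one pair of columns. A symmetry must preserve that size in both factors, which makes it orthogonal and, for $q\ne2$, a signed permutation. Appendix A records the limits of the argument.

## AI Use Statement

This paper was written by an AI model (Claude). The proofs have not been refereed or machine-checked.

## A Limitations

Lemma 3.2 assumes more than the classical isometry theorem does, so it is not by itself a new proof of that theorem. Proposition 4.1 covers gradient targets only. For the Hessian trace, Gaussian robustness, and one-step targets we determine the universal groups, as the original paper does.

## B Proof of the Ladder

*Proof of Lemma 3.2.* The matrices $C$ and $C^{-\top}$ preserve $\|\cdot\|_q$, and hence so do their inverses $C^{-1}$ and $C^\top$. Fix $j$ and put $u=Ce_j$ and $v=C^{-\top}e_j$, so that $\langle u,v\rangle=1$. A coordinate of a vector is at most its $\ell_q$ norm, so

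$$\|u\|_2^2=(C^\top u)_j\le\|C^\top u\|_q=1,\qquad \|v\|_2^2=(C^{-1}v)_j\le\|C^{-1}v\|_q=1.$$

Therefore $\|u-v\|_2^2\le1-2+1=0$. This holds for every $j$, so $C=C^{-\top}$, that is, $C\in\mathrm{O}(r)$.

Now let $q\ne2$. Each column $u$ satisfies $\|u\|_2=\|u\|_q=1$. If all $|u_i|$ were below $1$, comparing $|u_i|^q$ with $u_i^2$ would give $\|u\|_q>1$ for $q<2$ and $\|u\|_q<1$ for $q>2$ (trivially so for $q=\infty$). Hence some $|u_i|=1$, and $u=\pm e_i$. Since the columns are orthogonal, $C\in\mathrm{SP}_r$. □

*Proof of Theorem 3.1.*

*Item 1.* The action (1) fixes $A^\top B$, and hence $f$.

*Items 2 and 3, $(\supseteq)$.* For $C\in\mathrm{O}(r)$, the action is the orthogonal map $R(A,B)=(CA,CB)$. If $F$ is $f(x;\cdot)$ or $L$, differentiating $F\circ R=F$ gives

$$\nabla F(R\mathbf{w})=R\,\nabla F(\mathbf{w}),\qquad \nabla^2F(R\mathbf{w})=R\,\nabla^2F(\mathbf{w})R^\top. \tag{3}$$

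So the Euclidean gradient norm and the Hessian trace are preserved. So is $T_\sigma$, because $L(R\mathbf{w}+\epsilon)=L(\mathbf{w}+R^\top\epsilon)$ and $R^\top\epsilon$ is distributed as $\epsilon$. If $C\in\mathrm{SP}_r$, then $R$ only permutes coordinates and changes signs, so every $\|\nabla f\|_q$ is preserved too.

*Items 2 and 3, $(\subseteq)$.* Take $\phi(x,\mathbf{W})=(\mathbf{W}-\mathbf{W}_0)_{11}$ and any $\mu$. This gives the model $f_\star=\langle a,b\rangle$ and the loss $L_\star=\frac12f_\star^2$ of (2). The gradient of $f_\star$ is $(b,a)$ in the first columns and zero elsewhere. Moreover, $f_\star$ is affine in each single coordinate, so $\partial_i^2L_\star=(\partial_if_\star)^2$. Thus

$$\|\nabla f_\star\|_q=\|(a,b)\|_q,\qquad \operatorname{Tr}\nabla^2L_\star=\|(a,b)\|_2^2. \tag{4}$$

Let $\alpha$ and $\beta$ be the Gaussian noise added to $a$ and $b$. In the expansion

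$$\langle a+\alpha,b+\beta\rangle=\langle a,b\rangle+\langle\alpha,b\rangle+\langle a,\beta\rangle+\langle\alpha,\beta\rangle,$$

the product of any two different terms is odd in $\alpha$ or in $\beta$, and so has mean zero. Squaring and averaging gives, for the loss $L_\star$,

$$T_\sigma=\tfrac12\sigma^2\|(a,b)\|_2^2+\tfrac12r\sigma^4. \tag{5}$$

By (4) and (5), each target is a strictly increasing function of $\|(a,b)\|_q$, with $q=2$ in Item 2. Any $C$ that preserves the target therefore satisfies

$$\|(Ca,\ C^{-\top}b)\|_q=\|(a,b)\|_q\qquad\text{for all }a,b\in\mathbb{R}^r.$$

Setting $b=0$, and then $a=0$, gives the two hypotheses of Lemma 3.2. Hence $C\in\mathrm{O}(r)$ in Item 2 and $C\in\mathrm{SP}_r$ in Item 3.

*Item 4.* The target vanishes only at $(A_0,B_0)$, so every symmetry fixes that point. Then $(C-I_r)A_0=0$, and $\operatorname{rank}A_0=r$ forces $C=I_r$.

*Strictness.* For $r\ge2$, consecutive groups are separated by $2I_r$, a rotation through $\pi/4$ in a coordinate plane, and $-I_r$. □

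## C Proofs for Section 4

*Proof of Proposition 4.1.* $(\supseteq)$ This follows from (3).

$(\subseteq)$ Choose $k,l$ such that $(\Gamma_x)_{kl}\ne0$ on a set of positive measure. At $(ze_k^\top,0)$ and at $(0,ze_l^\top)$, the adapted matrix is $\mathbf{W}_0$, so the chain rule gives $\nabla f=(B\Gamma_x^\top,A\Gamma_x)$. Since $\|zy^\top\|_q=\|z\|_q\|y\|_q$,

$$T(ze_k^\top,0)=\|z\|_q^s\int\|\Gamma_x^\top e_k\|_q^s\,\mathrm{d}\mu,\qquad T(0,ze_l^\top)=\|z\|_q^s\int\|\Gamma_xe_l\|_q^s\,\mathrm{d}\mu.$$

Both integrals are positive and finite. The action replaces $z$ by $Cz$ in the first formula and by $C^{-\top}z$ in the second, so Lemma 3.2 applies to every $C\in G_T$. □

*Proof of Proposition 4.2.* $(\supseteq)$ By (3), the gradient step commutes with $R$ for $C\in\mathrm{O}(r)$. For $C\in\mathrm{SP}_r$ we have $\operatorname{sign}(Rv)=R\operatorname{sign}v$, so the sign step commutes with $R$ as well. Now use $L\circ R=L$.

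$(\subseteq)$ Take the loss $L=\langle a,b\rangle$. When $b=0$, a step leaves $a$ fixed and moves $b$ to $-\eta a$ or $-\eta\operatorname{sign}a$. The two targets then equal $-\eta\|a\|_2^2$ and $-\eta\|a\|_1$. When $a=0$, they equal $-\eta\|b\|_2^2$ and $-\eta\|b\|_1$. Apply Lemma 3.2 with $q=2$ and $q=1$, respectively. □

## D Proof for Section 5

*Proof of Theorem 5.1.* Draw $\mathbf{w}\sim\mu$ and $h\sim\nu$ independently, so that $h\mathbf{w}\sim\mu$. By Fubini's theorem and Jensen's inequality, $\bar T$ is defined almost everywhere and lies in $L^2(\mu)$. Set it to zero where it is undefined. Right invariance of $\nu$ makes $\bar T$ invariant. For any invariant $F\in L^2(\mu)$,

$$\mathbb{E}\big(T(\mathbf{w})-F(\mathbf{w})\big)^2=\mathbb{E}\big(T(h\mathbf{w})-F(\mathbf{w})\big)^2=B_H(T)+\mathbb{E}\big(\bar T(\mathbf{w})-F(\mathbf{w})\big)^2. \tag{6}$$

The first equality replaces $\mathbf{w}$ by $h\mathbf{w}$. The second is the bias–variance identity in $h$ at fixed $\mathbf{w}$.

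*Items 1, 2 and 4.* Equation (6) gives Item 1. Item 2 follows because every $H$-invariant predictor is $H'$-invariant. Dividing (6) by $\operatorname{Var}_\mu T$ gives the bound on $R^2$, and the choice $F=\mathbb{E}T$ gives $\rho_H(T)\le1$.

*Item 3.* If $B_H(T)=0$, then $T=\bar T$ almost everywhere by Item 1. Hence $T(h\mathbf{w})=\bar T(h\mathbf{w})=\bar T(\mathbf{w})=T(\mathbf{w})$ almost surely. Conversely, if $T(h\mathbf{w})=T(\mathbf{w})$ almost surely, then almost every orbit variance is zero. Under the additional hypotheses, the set where $T(h\mathbf{w})\ne T(\mathbf{w})$ is open and $\nu\otimes\mu$ has full support, so this set is null only if it is empty. □
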